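# Recovering Euclidean Geometry from Ranks Alone: Heterogeneous Noise as a Ruler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous noise distorts the pairwise distances of high-dimensional data and scrambles its nearest neighbors. Li, Kluger and Landa showed that the clean distances can nevertheless be recovered from the values of the corrupted ones. We ask what can be recovered when only their order is kept. If the noise is absent, homogeneous, or determined by position, the order does not determine the clean geometry, even up to scale. We show that it does once the noise levels have a positive spread at every position. For $n$ samples of intrinsic dimension $m$, a polynomial-time procedure then recovers every squared distance up to a common factor. Apart from logarithms and the noise cross terms, its error is $n^{-\min\{2/m,1\}}$. For $m\ge2$ this exponent cannot be improved even with access to the data vectors. The procedure also converges polynomially when it is given only each point's ordered list of corrupted neighbors.

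**Keywords:** Euclidean distance, heterogeneous noise, ordinal embedding, nearest neighbors, optimal assignment

## 1 Introduction

Many methods of data analysis use distances only through their order. Examples include $k$-nearest neighbor (KNN) graphs and non-metric multidimensional scaling. The order is also all that can be read from an affinity matrix whose kernel is an unknown decreasing function of distance. It is therefore natural to ask how much of the geometry of noisy data the order retains.

### 1.1 The influence of noise on ranks

Following Li, Kluger and Landa [1], consider observations $y_i=x_i+\eta_i\in\mathbb R^d$, $i\in[n]$, where $x_i$ is a clean point and $\eta_i$ is noise. Each observation has a *noise level* $r_i$, such as $\|\eta_i\|^2$ or its conditional mean. For $i\ne j$, write

$$D_{ij}=\|x_i-x_j\|^2,\qquad \widetilde D_{ij}=\|y_i-y_j\|^2,\qquad S_{ij}=D_{ij}+r_i+r_j .$$

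For delocalized high-dimensional noise, the quantity

$$\varepsilon=\max_{i\ne j}|\widetilde D_{ij}-S_{ij}|$$

is small. We consider two kinds of ordinal input, with ties broken arbitrarily:

- The **full order** sorts all pairs $\{i,j\}$ by $\widetilde D_{ij}$.
- The **neighbor lists** sort, for each $i$, the points $j\ne i$ by $\widetilde D_{ij}$. Equivalently, they give the directed KNN graphs for all $k$.

There are two apparent obstacles to recovery. First, the list of $i$ is sorted by $D_{ij}+r_j$, so it favors mildly corrupted points over close ones. Second, even without noise, $D_{ij}$ and $2-2e^{-D_{ij}}$ have the same order, and both are squared Euclidean distances of sets with the same intrinsic dimension [2].

### 1.2 Contributions

We ask whether the clean Euclidean distances can be recovered, up to scale, from the ranks of the corrupted ones. They can, because the first obstacle removes the second.

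Call two observations *twins* if their clean points nearly coincide. For twins $a,b$, the difference $S_{bj}-S_{aj}$ is nearly $r_b-r_a$ for every $j$. The pair thus acts as a ruler, which marks off the same length at many places on the unknown scale. Twins can be recognized from ranks, since the list of $a$ does not depend on $r_a$.

Algorithm 1 turns this into a linear program, followed by an optimal assignment step. We prove the following for independent samples whose noise levels have a positive spread at each position.

1. From the full order, all squared distances are recovered with error $\varepsilon+n^{-\alpha}$ up to logarithms, where $\alpha=\min\{2/m,1\}$ (Theorem 3.3(a)). This is the exponent that [1] obtains for the *average* error from the *values* of the distances.
2. From the neighbor lists, the error is at most $\varepsilon+n^{-1/(m+1)}$ up to logarithms (Theorem 3.3(b)).
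3. The spread cannot be dropped. If the level is a Lipschitz function of position, no rank-based estimator is consistent (Theorem 3.5).
4. No estimator beats $n^{-2/m}$, even one that sees the vectors $y_i$ (Theorem 3.6).

### 1.3 Related work

Landa, Coifman and Kluger [3] removed the bias $r_i+r_j$ from Gaussian kernels by doubly stochastic scaling. Landa and Cheng [4] estimated distances in this way, and [1] did so by optimal assignment. These methods need the distance values, because a monotone transformation destroys the additivity of the bias.

Consistency theorems for ordinal embedding concern points that fill a domain in a Euclidean space of known dimension [5, 6]. This excludes an unknown curved set in a space of large dimension. Damrich and Kobak [7] study the robustness of non-metric scaling to high-dimensional noise, where the noise is a nuisance. The works [8, 9] recover geodesic distances under an unknown link, using the geodesic structure for calibration. Our target is the extrinsic distance, which has no such structure.

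Our model is close to the "specificities" model that Winsberg and Carroll [10] fitted numerically. The principle that additive structure calibrates an ordinal scale comes from conjoint measurement [11]. The closest result we know is due to Gao [12], who identifies an unknown link applied to $f(X_i,X_j)+A_i+A_j$ by comparing individuals with equal covariates $X_i$. There the covariates are observed and the conclusion is identification. Here the positions are hidden, and we obtain finite-sample bounds with an optimal exponent.

We also borrow three tools: the comparison of neighbor lists [13], the use of exceptionally close pairs in a random design [14], and Lueker's theorem on random subset sums [15].

## 2 Geometry recovery via twins and linear programming

For $a\ne b$, delete $b$ from the list of $a$ and $a$ from the list of $b$. This gives two orderings of the same points. Define their disagreement by

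$$\tau_{ab}=\frac1n\max_{j\ne a,b}\big|\mathrm{pos}_a(j)-\mathrm{pos}_b(j)\big| .$$

We seek a symmetric matrix $M$ that respects the observed comparisons, and whose rows $a$ and $b$ differ by nearly a constant whenever $\tau_{ab}$ is small.

A ruler is only as accurate as its twins are close. A typical nearest clean neighbor lies at distance $n^{-1/m}$, which is too far for the rate we want. However, among all $n^2$ pairs, about $\log n$ lie at distance roughly $n^{-2/m}$. These few rulers suffice: their lengths are random, so sums of them approximate every length to polynomial accuracy.

Ranks have poor resolution near the ends of a list. We therefore fix a small fraction $q>0$ and call an ordered pair $(i,j)$ *interior* if at least $qn$ points lie on each side of $j$ in the list of $i$. We call $j$ a *landmark* if $(i,j)$ is interior for all $i\ne j$, and write $\mathcal L$ for the set of landmarks. Let $j_-$ and $j_+$ be the points in positions $\lceil n/4\rceil$ and $\lceil 3n/4\rceil$ of the list of point $1$.

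**Algorithm 1 (Euclidean distance recovery from ranks).**

1. *Calibrate.* Minimize $\theta\ge0$ over symmetric arrays $(M_{ij})_{i\ne j}$ and numbers $c_{ab}$. Require $M_e\le M_f$ whenever the input places the pair $e$ before the pair $f$, as well as $M_{1j_+}-M_{1j_-}=1$ and
$$|M_{bj}-M_{aj}-c_{ab}|\le\theta+\tau_{ab}\log n\qquad\text{for all distinct }a,b,j. \tag{1}$$
2. *Estimate the levels of the landmarks.* Maximize $\sum_{j\in\mathcal L}\hat r_j$ subject to $\hat r_j+\hat r_k\le M_{jk}$ for distinct $j,k\in\mathcal L$. If $|\mathcal L|<2$, return $\hat D=0$.
3. *Extend.* For $i\notin\mathcal L$, put $\hat r_i=\min_{j\in\mathcal L}(M_{ij}-\hat r_j)$ and let $i^*$ be a minimizer. For $i\in\mathcal L$, put $i^*=i$.
4. *Correct.* With $G_{ij}=M_{ij}-\hat r_i-\hat r_j$ and $G_{ii}=0$, return
$$\hat D_{ik}=G_{ik^*}+G_{ki^*}-G_{i^*k^*}.$$

Step 1 is a linear program with $O(n^2)$ variables and $O(n^3)$ constraints. Step 2 is the dual of the assignment problem with forbidden diagonal used in [1]. The algorithm needs no knowledge of $m$, $d$, $\varepsilon$ or the noise distribution.

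## 3 Theoretical guarantees

Let the pairs $(x_i,r_i)$ be independent and identically distributed. Fix $m\ge1$ and $c_0,w\in(0,1]$. The proofs are in the appendices.

**Assumption 1.** The law $\mu$ of $x_i$ has a connected support $\mathcal M$ in the unit ball, of diameter at least $c_0$. For all $z\in\mathcal M$ and $0<\rho\le1$, we have $\mu(B(z,\rho))\ge c_0\rho^m$.

After rescaling, this covers densities bounded below on compact connected $m$-dimensional manifolds, and their nonconstant Lipschitz images. No smoothness of the embedding is needed.

**Assumption 2.** There are $c_0^{-1}$-Lipschitz functions $r_\pm$ on $\mathcal M$ with $r_+-r_-\ge w$. Given $x_i=z$, the level $r_i$ has a density that lies in $[c_0,c_0^{-1}]$ on $[r_-(z),r_+(z)]$ and vanishes elsewhere.

The levels may thus depend on position and may exceed the signal. We put

$$\alpha=\min\{2/m,1\},\qquad \gamma_n=n^{-\alpha}\log n,\qquad \delta_n=(\log n/n)^{1/(m+1)},\qquad \gamma=\varepsilon+\gamma_n .$$

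Unless stated otherwise, positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $(m,c_0,w,q)$, and $n$ exceeds such a constant. "With high probability" means with probability $1-O(n^{-2})$.

The first lemma shows that the ranks certify the accuracy of each ruler.

**Lemma 3.1.** *Let $\omega_{ab}$ be the oscillation (maximum minus minimum) of $z\mapsto\|x_b-z\|^2-\|x_a-z\|^2$ on $\mathcal M$. Under Assumptions 1 and 2, with high probability, for all $a\ne b$,*

$$\tau_{ab}\le C(\omega_{ab}+\gamma),\qquad \omega_{ab}\le C(\tau_{ab}+\gamma).$$

The second lemma is deterministic. It shows that a few rulers force a monotone scale to be nearly affine.

**Lemma 3.2.** *Let $h:W\to\mathbb R$ be nondecreasing, where $W=[t_0-4\ell,t_0+4\ell]$. Let $\Delta_1,\dots,\Delta_K\in[-\ell,\ell]$, $\vartheta\ge0$, $\zeta>0$ and $N\ge1$, with $(N+2)\zeta\le\ell/2$. Suppose that every number in $[-\ell,\ell]$ is within $\zeta$ of a sum of at most $N$ of the $\Delta_k$. Suppose also that there are numbers $\kappa_k$ such that, for both signs,*

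$$h(t\pm\Delta_k+\zeta)-h(t)\ge\pm\kappa_k-\vartheta \tag{2}$$

*whenever both arguments lie in $W$. Then, for some $\beta\ge0$, the oscillation of $h(t)-\beta t$ on $|t-t_0|\le\ell/4$ is at most $5N(\vartheta+\beta\zeta)$.*

Since ranks cannot determine the scale, we measure the error by

$$\operatorname{err}(\hat D)=\inf_{\lambda\ge0}\ \max_{i\ne j}|\lambda\hat D_{ij}-D_{ij}| .$$

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold. There is $q_0=q_0(m,c_0,w)>0$ such that, for each fixed $q\in(0,q_0]$, the output of Algorithm 1 satisfies the following with high probability.*

*(a) Given the full order, $\operatorname{err}(\hat D)\le C(\varepsilon+n^{-\alpha}\log n)\log^3n$.*

*(b) Given only the neighbor lists, $\operatorname{err}(\hat D)\le C(\varepsilon+\delta_n)\log^2n$.*

Nothing is assumed about the perturbation $\widetilde D-S$ beyond its size $\varepsilon$. For $r_i=\|\eta_i\|^2$ and general sub-Gaussian noise, a bound on $\varepsilon$ is given in [1]. The Gaussian case reads as follows.

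**Corollary 3.4.** *Suppose in addition that $r_i\le c_0^{-1}$, that $d\ge\log n$, and that the $\eta_i$ are conditionally independent with laws $\mathcal N(0,r_iI_d/d)$. Given the full order, with high probability,*

$$\operatorname{err}(\hat D)\le C(d^{-1/2}+n^{-\alpha})\log^4n .$$

The two lower bounds use the same Gaussian noise. The first covers zero noise, homogeneous noise, and levels that vary smoothly with position as in [1, Section 4.2]. For constant levels it amounts to the observation in Section 1.1.

**Theorem 3.5.** *Fix a law $\mu$ on $\mathbb R^p\subset\mathbb R^d$ satisfying Assumption 1. Let $r_i=\varrho(x_i)$ for a Lipschitz function $\varrho\ge0$, and suppose that the $S_{ij}$, $i<j$, are almost surely distinct. For large $d$ there is a second model in $\mathbb R^d$ that satisfies Assumption 1 with the same $m$, and whose level is a Lipschitz function of position, with constants independent of $d$. Moreover, there is $c=c(\mu,\varrho)>0$ such that, for all large $n$ and $d\ge d_0(n)$, every estimator based on the full order has $\operatorname{err}\ge c$ with probability at least $1/3$ under one of the two models.*

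**Theorem 3.6.** *Let $m$ be an integer and $d\ge m$. There are $c,c_0>0$, depending only on $m$, with the following property. For large $n$ and every estimator based on $y_1,\dots,y_n$, some model satisfying Assumptions 1 and 2 with $w=1$ has $\operatorname{err}\ge cn^{-2/m}$ with probability at least $c$.*

Thus, for $m\ge2$ and $d\ge n^{4/m}$, replacing the data vectors by the order of their distances costs only logarithmic factors.

## 4 Discussion

Variation of the noise level at a fixed position supplies information that the ranks of clean data lack. Several questions remain. We do not know the optimal exponent for neighbor lists, or how fast the spread $w$ may shrink with $n$. We do not claim that the dependence on $\varepsilon$ is optimal, and our logarithmic factors exclude the borderline noise strength allowed in [1]. Unlike [1], we also require random sampling and a connected support. Finally, Algorithm 1 has not been tested numerically, and a cheaper version of Step 1 would be useful.

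## Appendix A. Auxiliary definitions and sampling events

Write $D(z,z')=\|z-z'\|^2$. On $\mathcal M$ this is $4$-Lipschitz in each argument. For $0\le u\le w/2$, let

$$\Omega_u=\{(z,s):z\in\mathcal M,\ r_-(z)+u\le s\le r_+(z)-u\}.$$

This set is a continuous image of $\mathcal M\times[0,1]$, so it is compact and connected. Its diameter is $O(1)$. Hence

$$I_u(i):=\{D(x_i,z)+r_i+s:(z,s)\in\Omega_u\}=[A_i+u,\,B_i-u]$$

for numbers $A_i,B_i$ independent of $u$. Call $j$ *central* if $(x_j,r_j)\in\Omega_{w/4}$. We use three elementary facts.

**(F1)** For $\delta\le1$, the Voronoi cells of a maximal $\delta$-separated set partition $\mathcal M$ into $O(\delta^{-m})$ cells, each of diameter at most $2\delta$ and mass at least $c\delta^m$.

**(F2)** For $(z,s)\in\Omega_0$ and $\delta\le w$, a sample lies within $C\delta$ of $(z,s)$ with probability at least $c\delta^{m+1}$. Indeed, for each $x\in\mathcal M\cap B(z,\delta)$, the interval $[r_-(x),r_+(x)]$ contains an interval of length $\delta$ within $C\delta$ of $s$.

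**(F3)** Given $(x_i,r_i)$, the values $S_{ij}$ are independent, with density at most $c_0^{-1}$ on $I_0(i)$. Chernoff's bound on a grid of mesh $C\gamma_n\ge C\log n/n$ gives each of the following with probability $1-O(n^{-5})$.

- Every interval $J$ contains at most $Cn(|J|+\gamma_n)$ of the $S_{ij}$.
- Suppose $\Pr(S_{ij}\in J,\ x_j\in E)\ge c|J|$ for a fixed set $E$ and all subintervals $J$ of a fixed interval. Then each such $J$ with $|J|\ge C\gamma_n$ contains at least $c'n|J|$ values $S_{ij}$ with $x_j\in E$.

The same holds if we also condition on one further sample and omit it from the counts.

**Lemma A.1.** *There is $q_0(m,c_0,w)\in(0,1/5]$ such that, for $q\le q_0$, the following hold with high probability.*

*(i) $\mathcal M$ is partitioned into cells of squared diameter $O(\gamma_n)$, each containing at least three central points.*

*(ii) Every point of $\Omega_0$ has at least four samples within $C\delta_n$. We call these its representatives.*

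*(iii) If $\varepsilon$ is below a small constant, then every central point is a landmark, and $c\le S_{1j_+}-S_{1j_-}\le C$. Moreover, there is a constant $u\in(0,w/8]$ such that $S_{ij}\in I_{4u}(i)$ for all interior pairs.*

*Proof.* Since $\gamma_n\ge(\log n/n)^{2/m}$, part (i) follows from (F1) with $\delta=C\sqrt{\gamma_n}$ and Chernoff's bound. Part (ii) follows in the same way from (F2), applied on a net of $\Omega_0$.

By (F2), with high probability each row $i$ has at least $q_0n$ values within $w/8$ of each endpoint of $I_0(i)$. A central $j$ has $S_{ij}\in I_{w/4}(i)$, so it is listed between these two groups when $2\varepsilon<w/8$.

If $qn$ points precede $j$ in the list of $i$, then (F3) gives $q\le C(S_{ij}-A_i+2\varepsilon+\gamma_n)$. So $S_{ij}-A_i$ is bounded below by a constant. The same count bounds $B_i-S_{ij}$ and $S_{1j_+}-S_{1j_-}$ from below. ∎

## Appendix B. Proof of Lemma 3.1

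Condition on samples $a$ and $b$, and put $e(z)=D(x_b,z)-D(x_a,z)$ and $U_j=S_{aj}$. Up to errors of size $\varepsilon$, the list of $a$ is sorted by $U_j$ and that of $b$ by $U_j+e(x_j)$. We use (F3) a bounded number of times, and then take a union bound over $a,b$.

**Step 1: the first inequality.** If the two lists order $j$ and $k$ differently, then $|U_j-U_k|\le\omega_{ab}+2\varepsilon$. By (F3), each $j$ has at most $Cn(\omega_{ab}+\gamma)$ such $k$. This bounds its displacement.

**Step 2: windows.** Choose $O(1)$ increasing points $t_l\in I_{w/4}(a)$, including both endpoints, with spacing at most $w/32$. Each $t_l$ comes from some $(z_l,s_l)\in\Omega_{w/4}$. Take a ball $V_l$ of constant radius around $z_l$ on which the variations of $D(x_a,\cdot)$, $r_-$ and $r_+$ sum to at most $w/8$. Let $e_l$ be a median of $e$ under $\mu(\cdot\mid V_l)$.

For every interval $J\subset[t_l-w/8,t_l+w/8]$,

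$$\Pr(U_j\in J,\ e(x_j)\le e_l)\ge\tfrac12c_0\,\mu(V_l)\,|J|,$$

and the same holds with $e(x_j)\ge e_l$. Thus (F3) applies to both types of points.

**Step 3: $e$ is nearly constant on central points.** Put $L=C_1(\tau_{ab}+\gamma)$ with $C_1$ large. We may assume $4L\le w/16$, since $\omega_{ab}\le8$. Then $L>2\varepsilon$, and every interval of length $L$ in a window contains more than $2n\tau_{ab}$ points of each type.

Let $|U_j-t_l|\le w/16$. Choose $k$ with $U_k\in[U_j+3L,U_j+4L]$ and $e(x_k)\le e_l$. The points with $U$-values in $[U_j+L,U_j+2L]$ lie between $j$ and $k$ in the list of $a$, and there are more than $2n\tau_{ab}$ of them. So $j$ also precedes $k$ in the list of $b$. Hence

$$e(x_j)\le e(x_k)+U_k-U_j+2\varepsilon\le e_l+5L .$$

Symmetrically, $e(x_j)\ge e_l-5L$. Some $U_j$ is within $w/16$ of both $t_l$ and $t_{l+1}$, so $|e_l-e_{l+1}|\le10L$. Therefore $e$ varies by $O(L)$ over the central points other than $a$ and $b$.

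**Step 4: extension to $\mathcal M$.** By Lemma A.1(i), each $z\in\mathcal M$ is within $\rho=C\sqrt{\gamma_n}$ of such a central point. The function $e$ is affine with gradient $2(x_a-x_b)$, so

$$\omega_{ab}\le CL+4\rho\|x_a-x_b\|\le CL+4\rho^2+D_{ab}.$$

Also $\omega_{ab}\ge e(x_a)-e(x_b)=2D_{ab}$. Together these give $\omega_{ab}\le2CL+8\rho^2$. ∎

## Appendix C. Proof of Lemma 3.2

Call each pair $(v,p)=(\pm\Delta_k+\zeta,\ \pm\kappa_k-\vartheta)$ a *move*. Then $|v|\le2\ell$, and (2) says that $h(t+v)-h(t)\ge p$. In particular, $p\le0$ when $v\le0$.

**Step 1: a common slope.** Take moves $(v,p)$ and $(v',p')$ with $v>0>v'$. Walk from $t_0$, stepping by $v$ when the position is at most $t_0$ and by $v'$ otherwise. The walk stays in $W$, where $h$ is bounded. The numbers of the two steps have limiting ratio $|v'|:v$. Summing (2) along the walk gives $p|v'|+p'v\le0$, that is, $p/v\le p'/v'$.

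Let $\beta$ be the maximum of $0$ and the ratios $p/v$ over moves with $v>0$. Then $\beta v-p\ge0$ for every move. For the two moves with a given $k$, these nonnegative quantities sum to $2(\vartheta+\beta\zeta)$. So any move within $W$ lowers $f(t)=h(t)-\beta t$ by at most $2(\vartheta+\beta\zeta)$.

**Step 2: traveling between two points.** Let $t,t'$ lie within $\ell/4$ of $t_0$. Approximate $t'-t-(N+1)\zeta\in[-\ell,\ell]$ within $\zeta$ by a sum of at most $N$ of the $\Delta_k$. The corresponding steps $\Delta_k+\zeta$ lead from $t$ to some $t''\in[t'-(N+2)\zeta,t']$.

Order these steps by taking a nonnegative one when the position is at most $t''$, and a negative one otherwise. Such a step is always available, and the path stays in $W$. Step 1 and the monotonicity of $h$ give

$$f(t')\ge f(t'')-\beta(N+2)\zeta\ge f(t)-5N(\vartheta+\beta\zeta).\qquad∎$$

## Appendix D. Proof of Theorem 3.3 and Corollary 3.4

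Since $\operatorname{err}\le4$, both claims are trivial unless $\varepsilon\log^2n$ is below a small constant. We assume this, and work on the events of Lemmas 3.1 and A.1. Fix $u$ from Lemma A.1(iii) and put $\ell=u/20$.

### D.1 The linear program

Let $\Lambda=\widetilde D_{1j_+}-\widetilde D_{1j_-}\ge c$. The matrix $\widetilde D/\Lambda$ satisfies the order and normalization constraints. For suitable $c_{ab}$, its residuals in (1) are at most

$$(\omega_{ab}+2\varepsilon)/\Lambda\le\tau_{ab}\log n+C\gamma .$$

So the optimal value is $\theta=O(\gamma)$. Since $\omega_{ab}\le8\|x_a-x_b\|$, Lemma 3.1 shows that every optimal solution satisfies

$$|M_{bj}-M_{aj}-c_{ab}|\le C(\|x_a-x_b\|+\gamma)\log n . \tag{3}$$

In D.2 and D.3 we show that there are $\beta\in[c,C]$ and offsets $\kappa_i$ such that

$$M_{ij}=\beta S_{ij}+\kappa_i+O(\xi)\quad\text{for all interior }(i,j). \tag{4}$$

Here $\xi=\gamma\log^2n$ in case (a), and $\xi=(\varepsilon+\delta_n)\log n$ in case (b).

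### D.2 Calibration from the full order

Define the nondecreasing function $h(t)=\max\{M_{ij}:S_{ij}\le t\}$. The order constraints give

$$S_{ij}\le t\ \Rightarrow\ M_{ij}\le h(t),\qquad S_{ij}>t+2\varepsilon\ \Rightarrow\ M_{ij}\ge h(t). \tag{5}$$

Let $[A,B]$ be the range of $D(z,z')+s+s'$ over $\Omega_0\times\Omega_0$. Its range over $\Omega_u\times\Omega_u$ is $T=[A+2u,B-2u]$, and interior pairs have $S_{ij}\in[A+4u,B-4u]$.

Fix $t_0\in T$ and write $t_0=D(z,z')+s+s'$ with $(z,s),(z',s')\in\Omega_u$. Take balls $V,V'$ of a small constant radius around $z,z'$. Choose the radius so that $r_\pm$ vary by at most $\ell$ on each ball, and $D$ varies by at most $\ell$ on $V\times V'$.

**Step 1: close twins.** Let $K'=\lceil C_2\log n\rceil$, where $C_2$ is fixed in Step 2. Apply (F1) with $\delta=(C_3\log n/n^2)^{1/m}=O(\gamma_n)$, and keep the cells contained in $V$. They have total mass at least $c$.

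Reveal $x_1,x_2,\dots$ in turn. A point that falls in a kept cell is paired with the point waiting there, if there is one, and otherwise waits. With high probability, at least $cn$ points fall in kept cells during the first $n/2$ steps. From then on, while fewer than $K'$ pairs exist, at least $cn/2$ cells hold a waiting point. Each further step then creates a pair with conditional probability at least $c'n\delta^m=c'C_3\log n/n$.

For large $C_3$, comparison with a binomial variable gives, with high probability, $K'$ disjoint pairs $(a,b)$ in $V$ with $\|x_a-x_b\|=O(\gamma_n)$.

**Step 2: random lengths.** Given all positions, the vectors $(r_a,r_b)$ are independent across pairs. Each has density at least $c_0^2$ on the parallelogram

$$\{|r_a-s|\le\ell,\ |r_b-r_a|\le\ell\}.$$

So each can be generated as a mixture that is uniform on this parallelogram with probability $4\ell^2c_0^2$. Given any constant $C_4$, a large $C_2$ yields, with high probability, $K=\lceil C_4\log n\rceil$ pairs from the uniform component. Their lengths $\Delta_k=r_b-r_a$ are independent and uniform on $[-\ell,\ell]$.

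We use Lueker's theorem [15], in the form stated in [16]:

*There is an absolute constant $C$ such that, for $0<\sigma<1/3$ and $K\ge C\log(1/\sigma)$ independent uniform variables on $[-1,1]$, with probability at least $1-\sigma$ every number in $[-1,1]$ is within $\sigma$ of a subset sum.*

With $\sigma=n^{-2}$, this verifies the approximation hypothesis of Lemma 3.2 for $N=K$ and any $\zeta\ge\gamma_n$.

**Step 3: the ruler inequalities.** Suppose $x_a\in V$ and $|r_a-s|\le\ell$. For $x_j\in V'$, any value $S_{aj}\in[t_0-6\ell,t_0+6\ell]$ corresponds to a level $r_j$ within $8\ell$ of $s'$, where the conditional density is at least $c_0$. By (F3), with high probability and for all such $a$, every subinterval of length $C\gamma_n$ contains at least two of the values $S_{aj}$.

For one of our pairs, $S_{bj}=S_{aj}+\Delta_k+O(\gamma_n)$. Let $\zeta=C\gamma$ with $C$ large, and let $t\in W$. Choose $j\ne a,b$ with $S_{aj}=t+\zeta/2+O(\gamma_n)$. By (5) and (3),

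$$h(t+\Delta_k+\zeta)-h(t)\ge M_{bj}-M_{aj}\ge c_{ab}-C\gamma\log n .$$

Choosing instead $S_{aj}=t-\Delta_k+\zeta/2+O(\gamma_n)$ gives

$$h(t-\Delta_k+\zeta)-h(t)\ge M_{aj}-M_{bj}\ge-c_{ab}-C\gamma\log n .$$

The function $h$ is finite on $W$, because some $S_{aj}$ lies to the left of $W$. So Lemma 3.2 applies with $\vartheta=C\gamma\log n$.

**Step 4: gluing.** Apply Steps 1–3 at $O(1)$ points $t_0\in T$, including the endpoints, with spacing at most $\ell/4$. Let $\beta$ be the largest of the resulting slopes, and put $\xi'=\gamma\log n\,(\log n+\beta)$. On each window $|t-t_0|\le\ell/4$, the function $h$ is affine up to $O(\xi')$. Consecutive windows overlap in length at least $\ell/4$, so their slopes differ by $O(\xi')$. Hence $h(t)-\beta t$ has oscillation $O(\xi')$ on $T$.

By (5), $h(S_{ij}-\zeta)\le M_{ij}\le h(S_{ij})$. So $M_{ij}=\beta S_{ij}+\kappa+O(\xi')$ on interior pairs, for one constant $\kappa$. The normalization now reads

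$$1=\beta(S_{1j_+}-S_{1j_-})+O(\xi').$$

Since $\gamma\log^2n$ is small, this forces $c\le\beta\le C$. This proves (4) in case (a).

### D.3 Calibration from the neighbor lists

Put $g=\varepsilon+\delta_n\ge\gamma$. Each row now has its own scale $h_i(t)=\max\{M_{ij}:j\ne i,\ S_{ij}\le t\}$, which satisfies (5) within that row. By Lemma A.1(ii), it is finite for $t\ge A_i+u/4$.

For nondecreasing functions $F,F'$ on a neighborhood of $0$, write $F\approx F'$ if there are a constant $\kappa$, a shift $\zeta=O(g)$ and an error $\vartheta=O(g\log n)$ such that

$$F(v)-\kappa\le F'(v+\zeta)+\vartheta,\qquad F'(v)+\kappa\le F(v+\zeta)+\vartheta . \tag{6}$$

The relations in Steps 1 and 2 hold for $|v|\le u/2$. Composing two relations adds their shifts and errors, and shrinks the range of $v$ by $O(g)$. We compose only $O(1)$ relations, so all those below hold for $|v|\le u/4=5\ell$.

For $(z,s)\in\Omega_u$, let $H_{i,z,s}(v)=h_i(D(x_i,z)+r_i+s+v)$.

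**Step 1: changing the row.** We claim that $H_{i,z,s}\approx H_{k,z,s}$. Fix a representative $a\notin\{i,k\}$ of $(z,s)$, and put $\kappa=M_{ia}-M_{ka}$. Let $\zeta=Cg$ with $C$ large. Given $v$, choose a representative $b\notin\{i,k,a\}$ of $(z,s+v+\zeta/2)$. Since $\|x_a-x_b\|=O(\delta_n)$, (3) gives $M_{ib}-M_{kb}=\kappa+O(g\log n)$. By (5),

$$H_{i,z,s}(v)\le M_{ib}\le H_{i,z,s}(v+\zeta),$$

and likewise for $k$. These inequalities imply (6).

**Step 2: changing the point.** Let $(z,s),(z',s')\in\Omega_u$ satisfy $|s-s'|\le D(z,z')$. The function $x\mapsto D(x,z)+s-D(x,z')-s'$ is nonpositive at $z$ and nonnegative at $z'$. It therefore vanishes somewhere on the connected set $\mathcal M$. Choose $x_i$ within $C\delta_n$ of such a zero. Then $H_{i,z,s}$ and $H_{i,z',s'}$ are translates of one another by $O(\delta_n)$, so $H_{i,z,s}\approx H_{i,z',s'}$.

**Step 3: chaining.** Put $\nu=c_0u/4$. Suppose that $(z,s),(z',s')\in\Omega_{2u}$ satisfy $\|z-z'\|\le\nu$ and $|s-s'|\le\nu^2$. Since $\mathcal M$ is connected and has diameter at least $c_0$, it contains a point $z''$ with $\|z''-z\|=2\nu$. Then $(z'',s)\in\Omega_u$, and Step 2 links it to both $(z,s)$ and $(z',s')$.

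The connected set $\Omega_{2u}$ is covered by $O(1)$ relatively open sets of diameter at most $\nu^2$. So any two of its points are joined by $O(1)$ such links. Together with Step 1, this gives

$$h_i(t+\cdot)\approx h_k(t'+\cdot)\quad\text{for all } i,k,\ t\in I_{2u}(i),\ t'\in I_{2u}(k). \tag{7}$$

**Step 4: linearity.** Fix $t_0\in I_{4u}(1)$. For $|\Delta|\le\ell$, the relation $h_1(t_0+\Delta+\cdot)\approx h_1(t_0+\cdot)$ gives both inequalities (2) for the length $\Delta$. Apply Lemma 3.2 with $N=1$ and a $\zeta$-net of lengths. It shows that $h_1(t)-\beta t$ has oscillation $O(g\log n+\beta g)$ on $|t-t_0|\le\ell/4$.

By (7), the same bound, with the same $\beta$, holds for each $h_i$ within $\ell/8$ of any point of $I_{2u}(i)$. It therefore holds on all of $I_{2u}(i)$. As in D.2, (5) and the normalization give $c\le\beta\le C$. This proves (4) in case (b).

### D.4 Removing the noise levels

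Since $M$ is symmetric, (4) shows that the offsets of all landmarks lie within $O(\xi)$ of one number $\kappa_*$. Put $p_i=r_i+(\kappa_i-\kappa_*/2)/\beta$. Steps 2–4 of the algorithm commute with rescaling, so we may replace $M$ by $M/\beta$. Then

$$M_{ij}=D_{ij}+p_i+p_j+O(\xi)\qquad\text{for } j\in\mathcal L,\ i\ne j. \tag{8}$$

**Landmarks.** Let $\pi$ minimize $\sum_jM_{j\pi(j)}$ over permutations of $\mathcal L$ without fixed points. Averaging the row and column potentials in assignment duality shows that this minimum equals $2\sum_{j\in\mathcal L}\hat r_j$. Hence $\hat r_j+\hat r_{\pi(j)}=M_{j\pi(j)}$ for every $j\in\mathcal L$.

Put $v_j=\hat r_j-p_j$, and consider the cells of Lemma A.1(i), each of which contains at least three landmarks. By (8), there is $\chi=O(\xi)$ such that

$$v_j+v_k\le\chi\ \text{ for distinct landmarks in one cell},\qquad v_j+v_{\pi(j)}\ge-\chi .$$

Let $E_t=\{j\in\mathcal L:v_j>t\}$. For $t\ge\chi$, the members of $E_t$ lie in distinct cells. Each of these cells contains two other landmarks $k$ with $v_k<\chi-t$, and these satisfy $v_{\pi(k)}>t-2\chi$. Since $\pi$ is injective,

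$$|E_{t-2\chi}|\ge2|E_t| .$$

Iterating and using $|E_t|\le n$ gives $\max_jv_j\le C\xi\log n$. The bound $v_j\ge-\chi-v_{\pi(j)}$ then gives $|v_j|=O(\xi\log n)$.

**Other points.** For $i\notin\mathcal L$ and $j\in\mathcal L$, we now have $M_{ij}-\hat r_j=D_{ij}+p_i+O(\xi\log n)$. Some landmark has $D_{ij}=O(\gamma_n)$. Therefore $\hat r_i=p_i+O(\xi\log n)$ and $D_{ii^*}=O(\xi\log n)$.

It follows that $G_{ij}=D_{ij}+O(\xi\log n)$ whenever $j\in\mathcal L$, where we set $D_{jj}=0$. Finally,

$$D_{ik^*}+D_{ki^*}-D_{i^*k^*}-D_{ik}=2\langle x_i-x_{i^*},\,x_k-x_{k^*}\rangle=O(\xi\log n).$$

Thus $\hat D_{ik}=D_{ik}+O(\xi\log n)$ for all $i\ne k$, which proves both parts of the theorem. ∎

For Corollary 3.4, apply Gaussian tail bounds to $\langle x_i-x_j,\eta_i-\eta_j\rangle$, and Bernstein's inequality to $\langle\eta_i,\eta_j\rangle$ and $\|\eta_i\|^2-r_i$. A union bound gives $\varepsilon\le C\sqrt{\log n/d}$ with high probability. ∎

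## Appendix E. Proof of Theorem 3.5

Let $\Phi:\mathbb R^p\to\ell^2$ be a feature map with $\langle\Phi(z),\Phi(z')\rangle=e^{-D(z,z')}$. The map $\Psi=e^{-\varrho}\Phi$ is Lipschitz on $\mathcal M$ and takes values in the unit ball. Let $x_i'$ consist of the first $d$ coordinates of $\Psi(x_i)$, and put $r_i'=1-\|x_i'\|^2$. For large $d$, this defines a model with the stated properties. As $d\to\infty$,

$$\|x_i'-x_j'\|^2+r_i'+r_j'=2-2\langle x_i',x_j'\rangle\longrightarrow2-2e^{-S_{ij}} .$$

For fixed $n$, we also have $\varepsilon\to0$ in probability in both models. Since the $S_{ij}$ are distinct, the two full orders coincide with probability tending to one.

Fix $p+2$ distinct points of $\mathcal M$. They are affinely dependent. Their images under $\Psi$ are linearly independent, because the Gaussian kernel is strictly positive definite. The two squared distance matrices are therefore nonzero and not proportional.

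By continuity, there are neighborhoods of these points and a constant $c>0$ with the following property. For large $d$ and any choice of one point from each neighborhood, no matrix is within $c$ of both distance matrices after separate rescalings. The sample meets all these neighborhoods with probability tending to one as $n\to\infty$. So the two probabilities of $\operatorname{err}\ge c$ sum to at least $2/3$ for large $n$ and $d\ge d_0(n)$. ∎

## Appendix F. Proof of Theorem 3.6

Let $z_i$ be uniform on the ball of radius $1/2$ in $\mathbb R^m\subset\mathbb R^d$, and let $r_i$ be independent of $z_i$ and uniform on $[1,2]$. Put $\delta=n^{-1/m}/2$ and $\psi(z)=\max\{\delta-\|z\|,0\}$. In the model $P_v$, the clean points are $x_i=z_i+\psi(z_i)v$. For $\|v\|\le2$ this map is $3$-Lipschitz, so Assumptions 1 and 2 hold for large $n$ with $c_0=c_0(m)$ and $w=1$.

Draw $v\sim\mathcal N(0,I_d/d)$ independently, and use the same $z_i$ in $P_0$ and $P_v$. Since $\Pr(\|z_i\|<\delta)=1/n$, the following hold together with probability at least $c$:

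1. Exactly one index $i$ has $\|z_i\|<\delta$, and it satisfies $\psi(z_i)\ge\delta/2$.
2. The convex hull of the other $z_j$ contains the ball of radius $1/4$ in $\mathbb R^m$.
3. $1/2\le\|v\|\le2$.

Condition on the $z_j$, with the first property holding. After averaging over $v$, the displacement $\psi(z_i)v$ has the same effect as adding $\psi(z_i)^2\le\delta^2$ to $r_i$. The two laws of the observations are thus within $\delta^2$ in total variation. We can therefore couple the models so that, with probability at least $c/2$, all three properties hold and the observations coincide.

On this event, the second property gives some $j\ne i$ with $\langle z_i-z_j,v\rangle\ge0$. So $D_{ij}$ is larger under $P_v$ than under $P_0$ by at least $\delta^2/16$. The distances that do not involve $i$ agree in the two models, and one of them satisfies $D_{kl}\ge1/4$.

Suppose that one estimate has error below a small $\xi$ in both models. The entry $(k,l)$ forces its two scale factors to have ratio $1+O(\xi)$. The entry $(i,j)$ then forces $\delta^2\le C\xi$. Consequently, for some $c'>0$,

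$$P_0(\operatorname{err}\ge c'\delta^2)+\sup_{\|v\|\le2}P_v(\operatorname{err}\ge c'\delta^2)\ge c/2.\qquad∎$$
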